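# The optimal Hölder exponent of approximate solution maps to monotone vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the cost of removing affinity from a stability result of Anh, Nguyen, and Tam for parametric vector variational inequalities. Consider bounded, continuous, $\gamma$-Hölder monotone operators ($0\le\gamma\le1$) on closed bounded convex subsets of a reflexive Banach space. Their approximate solution sets are Hölder continuous in the constraint set with exponent $1/(2-\gamma)$, or $(1+\gamma)/2$ for gradients. For each constraint set, either these exponents are optimal in the worst case at all small tolerances, or the dependence is Lipschitz at all positive tolerances. For $\gamma<1$, the second alternative holds in finite dimensions exactly when distinct exposed faces of the set are disjoint, and for a unit ball exactly when the space is uniformly alternatively convex or smooth. In every nonreflexive Banach space, continuity itself fails for some solvable problem with a bounded continuous monotone operator.

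**Key words:** Hölder continuity, approximate solutions, monotone variational inequalities, lower bounds, exposed faces, uacs spaces

## 1. Introduction

Hölder estimates for solutions of variational inequalities and equilibrium problems usually rest on strong monotonicity, which makes the solution unique [1, 18]. Approximate solutions allow one to avoid this hypothesis. The approximate minimizers of a convex problem are Lipschitz stable [4], and analogous estimates have been obtained for equilibrium problems under concavity in the first variable [2, 3, 10, 17]. For a variational inequality, concavity is restrictive. To secure it, Anh, Nguyen, and Tam [3, Corollary 4.4] assume that the operator is bounded, monotone, and *affine*. Their conclusion is that the approximate solution map has the same Hölder exponent $\alpha$ as the constraint map.

Without affinity, the approximate solution sets need not be convex even in the scalar case [5, Example 1]. If the constraint set is fixed, then for a monotone $C^1$ operator in finite dimensions the gap function decays exponentially along the best response dynamics [7, 13, 14]. This already gives Lipschitz dependence on the tolerance. For moving constraint sets and general monotone operators, we know of no earlier Hölder estimate for these sets and no lower bound.

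In this paper we find the optimal exponent. In a reflexive space, affinity can be replaced by $\gamma$-Hölder continuity, at the price of changing $\alpha$ to $\alpha/(2-\gamma)$. Whether this loss occurs is decided by a geometric constant $\chi(K)$ of the reference constraint set. For operators bounded by one, the loss occurs at every positive tolerance below $\chi(K)$ and at none above it. The tolerance equal to $\chi(K)$ is not treated. In finite dimensions, whenever $\chi(K)>0$ and $\gamma<1$, one strongly monotone operator and translations of $K$ suffice to exhibit the loss. The condition $\chi(K)=0$ extends to convex sets a property of Banach spaces that Kadets, Shvidkoy, Sirotkin, and Werner [16] studied in connection with the Daugavet equation.

Our upper estimates solve the problem on a contracted copy of the constraint set. This is an implicit step of the best response dynamics, and the same device appears for convex minimization in [8].

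Section 2 states the problem, defines $\chi(K)$, and constructs the operator used in the lower bounds. Section 3 proves the scalar estimates and their optimality, passes to the vector problem, and shows that reflexivity is needed. Section 4 treats vector optimization, saddle point problems, and problems on balls and polytopes.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space and $\mathcal K$ is the family of its nonempty closed bounded convex subsets. We write $H$ for the Hausdorff distance and $r_+=\max\{r,0\}$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants. For $\gamma\in[0,1]$ we put
$$\theta=\frac1{2-\gamma}.$$

Let $\Lambda$, $M$, and $Y\neq\{0\}$ be normed spaces, let $C\subset Y$ be a pointed closed convex cone, and let $e\in\operatorname{int}C$. Let $K:\Lambda\to\mathcal K$ and $\phi:K(\Lambda)\times M\to L(X,Y)$, where $K(U)=\bigcup_{\lambda\in U}K(\lambda)$. We study the following problem.

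(VVI): Find $x\in K(\lambda)$ with $\langle\phi(x,\mu),y-x\rangle\notin-\operatorname{int}C$ for every $y\in K(\lambda)$.

As in [3], its $\varepsilon$-solution set is
$$\Pi(\varepsilon,\lambda,\mu)=\{x\in K(\lambda):\langle\phi(x,\mu),y-x\rangle+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$

For $K\in\mathcal K$, $v\in X^*$, and $x\in X$, let $h_K(v,x)=\sup_{y\in K}\langle v,x-y\rangle$. Then
$$|h_K(v,x)-h_{K'}(v,x')|\le\|v\|\big(\|x-x'\|+H(K,K')\big).\tag{2.1}$$
The $\varepsilon$-solution set of the scalar problem with operator $F:K\to X^*$ is
$$S_F(\varepsilon,K)=\{x\in K:h_K(F(x),x)\le\varepsilon\}.$$

Let $B_e^*=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}$ and $\sigma=\sup_{\xi\in B_e^*}\|\xi\|$. If $C$ contains the ball of radius $r$ about $e$, then $\sigma\le1/r$. Thus $\sigma$ is finite.

**Lemma 2.1** ([3, Lemma 2.6]) *One has $\Pi(\varepsilon,\lambda,\mu)=\bigcup_{\xi\in B_e^*}S_{\xi\circ\phi(\cdot,\mu)}(\varepsilon,K(\lambda))$.*

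**Definition 2.2** Let $A\subset X$ and $F:A\to L(X,Y)$.

(a) $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\in C$ for $x,y\in A$. For $Y=\mathbb R$ we take $C=\mathbb R_+$.

(b) $F$ is *$L.\gamma$-Hölder* if it is continuous and $\|F(x)-F(y)\|\le L\|x-y\|^\gamma$ for distinct $x,y\in A$. The case $\gamma=0$ covers all bounded continuous operators.

(c) For $Y=\mathbb R$, $F$ is *potential* if some $g:A\to\mathbb R$ satisfies $g(y)\ge g(x)+\langle F(x),y-x\rangle$ for all $x,y\in A$. Gradients of convex functions are potential.

**Lemma 2.3** ([6, 12]) *If $X$ is reflexive, $K\in\mathcal K$, and $F:K\to X^*$ is continuous and monotone, then $S_F(0,K)\ne\emptyset$.*

**Definition 2.4** Let $K\in\mathcal K$ and $\delta\ge0$. A *$\delta$-configuration* of $K$ consists of $x,z\in K$ and $v,n\in X^*$ with $\|v\|\le1$, $\|n\|=1$, and
$$\max\{h_K(v,z),\,h_K(n,z),\,h_K(n,x)\}\le\delta.$$
Its *height* is $h_K(v,x)$. For $\delta>0$, let $\chi_\delta(K)$ be the supremum of these heights, and put $\chi(K)=\inf_{\delta>0}\chi_\delta(K)$.

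Clearly $0\le\chi(K)\le\operatorname{diam}K$. In a $0$-configuration of positive height, $x$ and $z$ lie in one supporting hyperplane, while another supporting hyperplane at $z$ misses $x$.

An *exposed face* of $K$ is the set of minimizers over $K$ of a nonzero functional. It may equal $K$. The space $X$ is *uniformly alternatively convex or smooth* (uacs) if, for unit vectors $x_k,z_k$ and unit functionals $f_k$,
$$\|x_k+z_k\|\to2\ \text{ and }\ f_k(z_k)\to1\quad\Longrightarrow\quad f_k(x_k)\to1.$$
Uniformly convex spaces and uniformly smooth spaces are uacs; see [11, 16].

**Lemma 2.5** (a) *If $\dim X<\infty$, then $K$ has a $0$-configuration of height $\chi(K)$. Moreover, $\chi(K)=0$ if and only if distinct exposed faces of $K$ are disjoint.*

(b) *The closed unit ball $B_X$ satisfies $\chi(B_X)=0$ if and only if $X$ is uacs.*

**Proof** (a) The first assertion follows from compactness. In a $0$-configuration of positive height, the faces exposed by $v$ and $n$ share $z$, and only the second contains $x$. Conversely, two distinct intersecting exposed faces can be labelled in this way.

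(b) Here $h_{B_X}(v,x)=\langle v,x\rangle+\|v\|$. The minimum of $h_{B_X}(n,x)+h_{B_X}(n,z)$ over unit functionals $n$ is therefore $2-\|x+z\|$. If $X$ is not uacs, take sequences violating the definition and put $v_k=-f_k$. Along a subsequence we obtain $\delta_k$-configurations with $\delta_k\to0$ and heights at least some $a>0$.

Conversely, such configurations satisfy $\|x_k+z_k\|\to2$ and $\|v_k\|\ge a/2$. Normalizing $x_k$, $z_k$, and $-v_k$ gives sequences that violate the definition. □

The next lemma extends a rotation near the origin to a bounded monotone operator.

**Lemma 2.6** *Let $v,n\in X^*$ have norm at most one. There is a monotone $R:X\to X^*$ with $\|R(p)\|\le8$ and $\|R(p)-R(p')\|\le16\min\{1,\|p-p'\|\}$ for all $p,p'$, such that*
$$R(p)=\langle n,p\rangle v-\langle v,p\rangle n\qquad\text{for }\|p\|\le1.$$

**Proof** Let $\psi(r)=\operatorname{sign}(r)\min\{(|r|-1)_+,1\}$ and $\omega(r)=\int_0^r(1-|\psi(t)|)\,dt$. Then $|\omega|\le3/2$ and $0\le\omega'\le1$. Except at $\pm1$ and $\pm2$, we have $|\omega''|=\psi'\le1$. Define $\Gamma:\mathbb R^2\to\mathbb R^2$ by
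$$\Gamma_1(s,u)=\omega'(s)\omega(u)+2\psi(s),\qquad\Gamma_2(s,u)=-\omega(s)\omega'(u)+2\psi(u).$$
This map is continuous and $|\Gamma_i|\le4$. Off finitely many lines,
$$\partial_s\Gamma_1,\ \partial_u\Gamma_2\in[0,4],\qquad\partial_u\Gamma_1=-\partial_s\Gamma_2\in[0,1].$$
Integrating along segments not contained in these lines and using continuity, we find that $\Gamma$ is monotone and that each $\Gamma_i$ is $5$-Lipschitz for the maximum norm. Also $\Gamma(s,u)=(u,-s)$ on $[-1,1]^2$. Hence
$$R(p)=\Gamma_1(\langle v,p\rangle,\langle n,p\rangle)\,v+\Gamma_2(\langle v,p\rangle,\langle n,p\rangle)\,n$$
has the required properties. □

## 3. Optimal Hölder exponents of approximate solution maps

We begin with two upper estimates for the scalar problem. The first holds for every constraint set.

**Theorem 3.1** *Let $X$ be reflexive, let $K_1,K_2\in\mathcal K$ have diameter at most $D>0$, and put $\eta=H(K_1,K_2)$. Let $F:K_1\cup K_2\to X^*$ be monotone and $L.\gamma$-Hölder, with $\|F\|\le q$. For $\varepsilon_1,\varepsilon_2\ge\bar\varepsilon>0$,*
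$$H(S_F(\varepsilon_1,K_1),S_F(\varepsilon_2,K_2))\le2\eta+\frac{2D}{\bar\varepsilon}\big(|\varepsilon_1-\varepsilon_2|+2q\eta\big)+D\Big(\frac{4LD^\gamma\eta}{\bar\varepsilon}\Big)^{\theta}.$$
*If $F$ is potential, the last term can be replaced by $D(2L\eta^{1+\gamma}/\bar\varepsilon)^{1/2}$.*

**Proof** Fix $x\in S_F(\varepsilon_1,K_1)$ and choose $\tilde x\in K_2$ with $\|x-\tilde x\|\le\eta$. By symmetry, it suffices to estimate $d(x,S_F(\varepsilon_2,K_2))$.

*Step 1.* Let $0<t\le1$. By Lemma 2.3, the variational inequality on $(1-t)\tilde x+tK_2\subset K_2$ has a solution $p=(1-t)\tilde x+tz$ with $z\in K_2$. Then $\|p-x\|\le\eta+tD$.

Testing with $(1-t)\tilde x+ty$ for $y\in K_2$ shows that $z$ minimizes $F(p)$ over $K_2$. Put $\varrho=\langle F(p)-F(x),\tilde x-p\rangle$. Since $\tilde x-p=t(\tilde x-z)$, (2.1) gives
$$h_{K_2}(F(p),p)=(1-t)\Big(\langle F(x),\tilde x-z\rangle+\frac\varrho t\Big)\le(1-t)\Big(\varepsilon_1+2q\eta+\frac\varrho t\Big).\tag{3.1}$$

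*Step 2.* By monotonicity,
$$\varrho\le\langle F(p)-F(x),\tilde x-x\rangle\le L\eta(\eta+tD)^\gamma.$$
Let
$$t_0=\max\Big\{\frac\eta D,\ \frac{2(|\varepsilon_1-\varepsilon_2|+2q\eta)}{\bar\varepsilon},\ \Big(\frac{4LD^\gamma\eta}{\bar\varepsilon}\Big)^\theta\Big\}.$$
If $t\ge t_0$, then $\varrho\le2L\eta D^\gamma t^\gamma\le t^2\bar\varepsilon/2$. The right side of (3.1) is then at most $(1-t)(\varepsilon_2+t\bar\varepsilon)\le\varepsilon_2$. If $t=1$, it is zero regardless of $t_0$. Therefore $d(x,S_F(\varepsilon_2,K_2))\le\eta+t_0D$, which proves the first estimate.

*Step 3.* If $F$ has a potential $g$, then
$$\begin{aligned}\varrho&=\langle F(p),\tilde x-p\rangle+\langle F(x),p-x\rangle-\langle F(x),\tilde x-x\rangle\\&\le g(\tilde x)-g(x)-\langle F(x),\tilde x-x\rangle\\&\le\langle F(\tilde x)-F(x),\tilde x-x\rangle\le L\eta^{1+\gamma}.\end{aligned}$$
Repeat Step 2 with $(2L\eta^{1+\gamma}/\bar\varepsilon)^{1/2}$ as the last entry in $t_0$. □

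The loss of exponent arose from replacing $x$ by the feasible point $\tilde x$. At tolerances above $q\chi$, one can contract about the infeasible point $x$ itself.

**Theorem 3.2** *Let $X$ be reflexive, $K_0\in\mathcal K$, $q>0$, and $\bar\varepsilon>q\chi(K_0)$. There are $r,k>0$, depending only on $K_0$ and $\bar\varepsilon/q$, with the following property. If $K_1,K_2\in\mathcal K$ satisfy $H(K_i,K_0)\le r$, and $F:K_1\cup K_2\to X^*$ is continuous and monotone with $\|F\|\le q$, then*
$$H(S_F(\varepsilon,K_1),S_F(\varepsilon,K_2))\le kH(K_1,K_2)\qquad\text{for all }\varepsilon\ge\bar\varepsilon.$$

**Proof** After scaling, $q=1$. Choose $\delta\in(0,\bar\varepsilon]$ with $a:=\chi_\delta(K_0)<\bar\varepsilon$, and put
$$D=\operatorname{diam}K_0+1,\qquad k=\max\Big\{1,\frac{2D}\delta\Big\},\qquad r=\min\Big\{\frac12,\frac\delta8,\frac{\bar\varepsilon-a}{2k+2}\Big\}.$$
We may assume that $\eta=H(K_1,K_2)>0$. Let $t=2\eta/\delta$. Since $\eta\le2r$, we have
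$$t\le\tfrac12,\qquad tD\le k\eta,\qquad\eta\le t\varepsilon,\qquad k\eta+2r\le\bar\varepsilon-a.$$
Also $\operatorname{diam}(K_1\cup K_2)\le D$. Suppose that some $x\in S_F(\varepsilon,K_1)$ satisfies
$$h_{K_2}(F(p),p)>\varepsilon\quad\text{for all }p\in K_2\text{ with }\|p-x\|\le k\eta.\tag{3.2}$$
By symmetry, it is enough to derive a contradiction.

*Step 1.* Let $p$ be as in (3.2), and let $z$ minimize $v=F(p)$ over $K_2$. We claim that $(1-t)x+tz\in K_2$.

Otherwise, separation gives a unit functional $n$ with
$$(1-t)h_{K_2}(n,x)+t\,h_{K_2}(n,z)<0.$$
Since $h_{K_2}(n,z)\ge0$ and $h_{K_2}(n,x)\ge-\eta$, it follows that $h_{K_2}(n,x)<0$ and $h_{K_2}(n,z)<\eta/t=\delta/2$. Choose $x_0,z_0\in K_0$ within distance $r$ of $x,z$, respectively. By (2.1), $(x_0,z_0,v,n)$ is a $\delta$-configuration of $K_0$ of height
$$h_{K_0}(v,x_0)\ge h_{K_2}(v,p)-k\eta-2r>a.$$
This contradicts the definition of $a$ and proves the claim.

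*Step 2.* Let $P=K_2\cap((1-t)x+tK_2)$. Applying Step 1 to a point of $K_2$ nearest to $x$ shows that $P\ne\emptyset$. By Lemma 2.3, there is $p\in S_F(0,P)$. Write $p=(1-t)x+tz'$ with $z'\in K_2$. Then $\|p-x\|\le tD\le k\eta$.

Let $z$ minimize $F(p)$ over $K_2$. By Step 1, $(1-t)x+tz\in P$, and hence $\langle F(p),z-z'\rangle\ge0$. Using monotonicity and $x-p=t(x-z')$, we obtain
$$\begin{aligned}h_{K_2}(F(p),p)&\le\langle F(p),p-z'\rangle=(1-t)\langle F(p),x-z'\rangle\\&\le(1-t)\langle F(x),x-z'\rangle\le(1-t)(\varepsilon+\eta)\le\varepsilon.\end{aligned}$$
This contradicts (3.2). □

We now prove the matching lower bounds. Let $\mathcal M_\gamma$ be the class of monotone $1.\gamma$-Hölder operators $F:X\to X^*$ with $\|F\|\le1$. Put
$$\Omega_\gamma(K;\varepsilon,\eta)=\sup\big\{H(S_F(\varepsilon,K),S_F(\varepsilon,K')):F\in\mathcal M_\gamma,\ K'\in\mathcal K,\ H(K,K')\le\eta\big\}.$$
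Let $\Omega_\gamma^{\rm pot}$ be the same supremum restricted to potential operators.

**Theorem 3.3** *Let $X$ be reflexive, $K\in\mathcal K$, and $\gamma\in[0,1]$.*

(i) *If $\varepsilon>\chi(K)$, then $\Omega_\gamma(K;\varepsilon,\eta)\asymp\Omega^{\rm pot}_\gamma(K;\varepsilon,\eta)\asymp\eta$ as $\eta\downarrow0$.*

(ii) *If $0<\varepsilon_0<\chi(K)$, then, uniformly for $0<\eta\le\varepsilon\le\varepsilon_0$,*
$$\Omega_\gamma(K;\varepsilon,\eta)\asymp(\eta/\varepsilon)^{1/(2-\gamma)}.$$

(iii) *If $0<\varepsilon<\chi(K)$, then $\Omega_\gamma^{\rm pot}(K;\varepsilon,\eta)\asymp\eta^{(1+\gamma)/2}$ as $\eta\downarrow0$.*

*All the lower bounds remain valid when $K'$ is restricted to translates of $K$.*

**Proof** *Step 1.* The upper bounds follow from Theorems 3.1 and 3.2. In (ii), take $D=3\operatorname{diam}K$ and use $2\eta\le D\eta/\varepsilon$ and $\eta/\varepsilon\le(\eta/\varepsilon)^\theta$. The choice $F=0$, with $K'$ a translate of $K$, gives
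$$\Omega_\gamma\ge\Omega_\gamma^{\rm pot}\ge\eta.\tag{3.3}$$
This proves (i).

*Step 2.* We prepare the remaining lower bounds, taking $\varepsilon_0=\varepsilon$ in (iii). Fix $a\in(\varepsilon_0,\chi(K))$ and put $b=(1-\varepsilon_0/a)/16$. We shall prove a lower bound $\tau$ for a suitable $\tau\le\min\{1,a/16\}$. By (3.3), we may assume that $\eta\le\tau$.

Choose an $(\eta/2)$-configuration $(x,z,v,n)$ of height $E>a$ and a unit vector $w$ with $\langle n,w\rangle=1$. Put
$$K'=K+\eta w,\qquad z'=z+\eta w,\qquad v_0=\frac\varepsilon Ev.$$
Then $h_K(v_0,x)=\varepsilon$ and $\|v_0\|\le1-16b$. Moreover,
$$\langle v,x-z'\rangle\ge E-2\eta\ge\frac a2,\qquad|\langle n,x-z'\rangle|\le2\eta.\tag{3.4}$$
For $y\in K'$ with $\|y-x\|\le\tau$, write $s=\langle v,y-x\rangle$ and $u=\langle n,y-x\rangle$. Since $\inf_{K'}n=\inf_Kn+\eta$, we have
$$|s|\le\tau,\qquad u\ge\frac\eta2,\qquad\langle n,y-z'\rangle\ge-\frac\eta2,\qquad\langle v,y-z'\rangle\ge E-3\tau\ge\frac{3a}4.\tag{3.5}$$
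In particular, $\langle v_0,y-z'\rangle\ge\varepsilon-3\varepsilon\tau/a$. It therefore suffices to find an operator $F$ in the relevant class with $F(x)=v_0$ and
$$\langle F(y)-v_0,y-z'\rangle>\frac{3\varepsilon\tau}a\qquad\text{for all such }y.\tag{3.6}$$
Indeed, we then have $x\in S_F(\varepsilon,K)$ and $d(x,S_F(\varepsilon,K'))\ge\tau$.

*Step 3.* For (ii), let $c=\min\{1,a/16,a^2b/25\}$ and $\tau=c(\eta/\varepsilon)^\theta$. With $R$ from Lemma 2.6, set
$$F(y)=v_0+b\tau^\gamma R\Big(\frac{y-x}\tau\Big).$$
Since $\min\{1,r\}\le r^\gamma$ for $r>0$, this operator belongs to $\mathcal M_\gamma$. For $y$ as in Step 2, we have $F(y)-v_0=b\tau^{\gamma-1}(uv-sn)$, and this functional vanishes on $y-x$. By (3.4) and (3.5),
$$\begin{aligned}\langle F(y)-v_0,y-z'\rangle&=b\tau^{\gamma-1}\big(u\langle v,x-z'\rangle-s\langle n,x-z'\rangle\big)\\&\ge b\tau^{\gamma-1}\eta\Big(\frac a4-2\tau\Big)\ge\frac{ab}8\,\eta\tau^{\gamma-1}.\end{aligned}$$
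As $\tau^{2-\gamma}\le c\eta/\varepsilon$, the last quantity is at least $ab\varepsilon\tau/(8c)\ge25\varepsilon\tau/(8a)$. Thus (3.6) holds.

*Step 4.* For (iii), let $\tau=\frac a{10}(b\eta^{1+\gamma}/\varepsilon)^{1/2}$. This is at most $\min\{1,a/16\}$ for small $\eta$. Put $\kappa=\eta/(4\tau)$, $n'=n+\kappa v$, and
$$F(y)=v_0+b\eta^\gamma\min\Big\{\frac{\langle n',y-x\rangle_+}\eta,\,1\Big\}\,n'.$$
This operator is the gradient of a convex function. It belongs to $\mathcal M_\gamma$ because $\|n'\|\le2$ and $\eta\le1$. By (3.5),
$$\langle n',y-x\rangle\ge\frac\eta4,\qquad\langle n',y-z'\rangle\ge\frac{3\kappa a}4-2\kappa\tau\ge\frac{\kappa a}2.$$
The left side of (3.6) is therefore at least
$$\frac{ab\eta^{1+\gamma}}{32\tau}=\frac{100\,\varepsilon\tau}{32a}>\frac{3\varepsilon\tau}a.$$
This proves (iii). □

Scalarization transfers the upper estimates to the vector problem.

**Theorem 3.4** *For* (VVI), *let $X$ be reflexive. Suppose that the following hold on neighborhoods $U$ of $\lambda_0$ and $V$ of $\mu_0$, with $\alpha,\beta,q>0$.*

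(i) *$H(K(\lambda_1),K(\lambda_2))\le l\|\lambda_1-\lambda_2\|^\alpha$ for $\lambda_1,\lambda_2\in U$.*

(ii) *For $\mu\in V$, the operator $\phi(\cdot,\mu)$ is monotone, $L.\gamma$-Hölder, and bounded by $q$ on $K(U)$.*

(iii) *$\|\phi(x,\mu_1)-\phi(x,\mu_2)\|\le N\|\mu_1-\mu_2\|^\beta$ for $x\in K(U)$ and $\mu_1,\mu_2\in V$.*

*Then, for each $\bar\varepsilon>0$, there are a neighborhood $U'$ of $\lambda_0$ and constants $k_1,k_2,k_3$ such that, on $[\bar\varepsilon,\infty)\times U'\times V$,*
$$H(\Pi(\varepsilon_1,\lambda_1,\mu_1),\Pi(\varepsilon_2,\lambda_2,\mu_2))\le k_1|\varepsilon_1-\varepsilon_2|+k_2\|\mu_1-\mu_2\|^\beta+k_3\|\lambda_1-\lambda_2\|^{\alpha/(2-\gamma)}.\tag{3.7}$$
*The last exponent can be replaced by $\alpha(1+\gamma)/2$ if all the operators $\xi\circ\phi(\cdot,\mu)$, $\xi\in B_e^*$, are potential. It can be replaced by $\alpha$ if $\bar\varepsilon>\sigma q\chi(K(\lambda_0))$.*

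**Proof** Choose $U'\subset U$ so that the sets $K(\lambda)$, $\lambda\in U'$, are within Hausdorff distance one of each other. Their diameters have a common bound $D>0$. Fix $\xi\in B_e^*$ and write $F_i=\xi\circ\phi(\cdot,\mu_i)$ and $K_i=K(\lambda_i)$. The operators $F_i$ are monotone, $(\sigma L).\gamma$-Hölder, and bounded by $\sigma q$. By (iii),
$$S_{F_1}(\varepsilon_1,K_1)\subset S_{F_2}\big(\varepsilon_1+\sigma DN\|\mu_1-\mu_2\|^\beta,\,K_1\big).$$
Theorem 3.1 with $\eta=0$ compares the last set with $S_{F_2}(\varepsilon_2,K_1)$ and gives the first two terms of (3.7). A second application compares $S_{F_2}(\varepsilon_2,K_1)$ with $S_{F_2}(\varepsilon_2,K_2)$ and gives the third term, including its potential version. If $\bar\varepsilon>\sigma q\chi(K(\lambda_0))$, shrink $U'$ and use Theorem 3.2 for the second comparison.

The constants and $U'$ do not depend on $\xi$. Lemma 2.1 and symmetry complete the proof. □

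The operators in Theorem 3.3 depend on $\eta$. In finite dimensions, they can be combined into one problem.

**Theorem 3.5** *Let $K_0$ be a compact convex subset of Euclidean $\mathbb R^m$ with two distinct exposed faces that intersect. Let $\varepsilon>0$ and $0\le\gamma<1$. There are $w\in\mathbb R^m$ and a strongly monotone $F:\mathbb R^m\to\mathbb R^m$, with $F-\mathrm{id}$ bounded and $\gamma$-Hölder, such that*
$$\Delta(\eta)=H\big(S_F(\varepsilon,K_0),S_F(\varepsilon,K_0+\eta w)\big)$$
*satisfies $\limsup_{\eta\downarrow0}\Delta(\eta)/\eta^\nu=\infty$ for every $\nu>\theta$. If $\gamma>0$, then also $\limsup_{\eta\downarrow0}\Delta(\eta)/\eta^\theta>0$.*

*Consequently, for every $(Y,C,e)$ and $\alpha\in(0,1]$, some problem with $K(\lambda_0)=K_0$ satisfies the assumptions of Theorem 3.4 but admits no estimate* (3.7) *with $\bar\varepsilon=\varepsilon$ and a larger last exponent.*

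**Proof** *Step 1.* By Lemma 2.5, there is a $0$-configuration $(x,z,v,n)$ of height $E>0$. Since $\langle n,x-z\rangle=0$ and $\langle v,x-z\rangle=E$, the functionals $v$ and $n$ are independent. Choose $w$ with $\langle v,w\rangle=0$ and $\langle n,w\rangle=1$.

For $j\ge1$, put $\gamma_j=\gamma$ if $\gamma>0$, and $\gamma_j=1/(j+1)$ if $\gamma=0$. Choose positive numbers $\tau_j$ with $\tau_1\le\min\{1,E/2\}$ and $\tau_{j+1}^{\gamma_{j+1}}\le\tau_j/16$. Then
$$\tau_{j+1}\le\frac{\tau_j}{16},\qquad8\sum_{j>k}\tau_j^{\gamma_j}\le\tau_k.\tag{3.8}$$
Define
$$F(y)=\frac\varepsilon Ev+(y-x)+\sum_{j\ge1}\tau_j^{\gamma_j}R\Big(\frac{y-x}{\tau_j}\Big).\tag{3.9}$$
The series converges uniformly to a bounded continuous monotone map, so $F$ is strongly monotone. If $\gamma>0$, the increment of the series between points at distance $r$ is at most
$$16\sum_{\tau_j\le r}\tau_j^\gamma+16r\sum_{\tau_j>r}\tau_j^{\gamma-1}\le16\Big(\frac1{1-16^{-\gamma}}+\frac1{1-16^{\gamma-1}}\Big)r^\gamma.$$
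Thus $F$ has the stated regularity. Since $F(x)=(\varepsilon/E)v$, we have $x\in S_F(\varepsilon,K_0)$.

*Step 2.* Put
$$D=\operatorname{diam}K_0,\qquad T=\frac2E\Big(\frac\varepsilon E+2D+1\Big),\qquad\eta_k=T\tau_k^{2-\gamma_k},\qquad z'=z+\eta_kw.$$
Let $y\in K_0+\eta_kw$ satisfy $\|y-x\|\le\tau_k$. Then $s=\langle v,y-x\rangle\ge-\tau_k$ and $u=\langle n,y-x\rangle\ge\eta_k$.

The first $k$ terms of the series in (3.9) sum to $\rho(uv-sn)$ with $\rho\ge\tau_k^{\gamma_k-1}$. Their contribution to $\langle F(y),y-z'\rangle$ is
$$\rho(uE+s\eta_k)\ge\tau_k^{\gamma_k-1}\eta_k\frac E2=\frac{TE}2\tau_k.$$
The constant term contributes at least $\varepsilon-\varepsilon\tau_k/E$. By (3.8), the term $y-x$ and the tail of the series together contribute at least $-2D\tau_k$. Hence $\langle F(y),y-z'\rangle\ge\varepsilon+\tau_k$, and $y$ is not an $\varepsilon$-solution. It follows that
$$\Delta(\eta_k)\ge\tau_k=(\eta_k/T)^{1/(2-\gamma_k)},$$
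which proves both assertions about $\Delta$.

*Step 3.* Take $\Lambda=\mathbb R$, $\lambda_0=0$, $U=(-1,1)$, and
$$K(\lambda)=K_0+|\lambda|^\alpha w,\qquad\langle\phi(y,\mu),p\rangle=\langle F(y),p\rangle e.$$
The assumptions of Theorem 3.4 hold, and Lemma 2.1 gives $\Pi(\varepsilon,\lambda,\mu)=S_F(\varepsilon,K(\lambda))$. The last assertion follows. □

In [3], the space is an arbitrary normed space and solvability is assumed. Once affinity is removed, solvability cannot take the place of reflexivity. The construction below uses the skew matrix familiar from Gossez's operator [9].

**Theorem 3.6** *Let $X$ be a nonreflexive Banach space. There are $K_0\in\mathcal K$ containing $0$ and a bounded continuous monotone $F:2K_0\to X^*$ with $F(0)=0$ such that*
$$(\varepsilon,\lambda)\mapsto S_F\big(\varepsilon,(1+|\lambda|)K_0\big),\qquad|\lambda|\le1,$$
*is Hausdorff discontinuous at $(9/64,0)$ in each variable separately. If $X=\ell^1$, then $F$ can be chosen Lipschitz.*

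**Proof** By James's theorem ([15]; see [11, Lemma 2.7]), there are bounded sequences $x_i\in X$ and $f_j\in X^*$ with $\langle f_j,x_i\rangle=1$ for $j\le i$ and $\langle f_j,x_i\rangle=0$ for $j>i$. Let
$$K_0=\Big\{\sum_ip_ix_i:\ p_i\ge0,\ \sum_ip_i\le1\Big\}.$$
The coefficients of a point $x\in2K_0$ are $p_j(x)=\langle f_j-f_{j+1},x\rangle$. Their sum is $s(x)=\langle f_1,x\rangle$.

Suppose that $y_k\in2K_0$ converge to $x$. Since $x$ lies in the closed span of the $x_i$, we have $\langle f_j,x\rangle\to0$. The nonnegative numbers $p_j(x)=\lim_kp_j(y_k)$ therefore sum to $s(x)=\lim_ks(y_k)$. For nonnegative summable sequences, coordinatewise convergence together with convergence of the sums implies convergence in $\ell^1$. Thus $p(y_k)\to p(x)$ in $\ell^1$ and $x=\sum_jp_j(x)x_j$. This shows that $K_0$ is closed and that $p:2K_0\to\ell^1$ is continuous.

Put $g(s)=\min\{(4s-1)_+,1/4\}$ and
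$$W(x)=-\sum_jp_j(x)(f_j+f_{j+1}-f_1),\qquad F(x)=W(x)+g(s(x))f_1.$$
The form $\langle W(x),y\rangle=-\sum_{i,j}p_j(x)p_i(y)\operatorname{sign}(i-j)$ is skew, and $g$ is nondecreasing. Hence $F$ is monotone. It is also bounded and continuous, and $F(0)=0$. For the unit vectors of $\ell^1$, it is Lipschitz.

Write $s=s(x)$. We have $\inf_i\langle W(x),x_i\rangle=-s$, and $g(s)<s$ for $s>0$. Therefore
$$h_{(1+|\lambda|)K_0}(F(x),x)=sg(s)+(1+|\lambda|)(s-g(s))=G(s)+|\lambda|(s-g(s)),$$
where
$$G(s)=\begin{cases}s,&0\le s\le1/4,\\(1-2s)^2,&1/4\le s\le5/16,\\(5s-1)/4,&s\ge5/16.\end{cases}$$
The minimum of $G$ on $[1/4,\infty)$ is $G(5/16)=9/64$. In particular, $\frac5{16}x_1\in S_F(9/64,K_0)$.

If $\varepsilon<9/64$ and $\lambda=0$, or if $\varepsilon=9/64$ and $\lambda\ne0$, every $\varepsilon$-solution has $s\le9/64$. Its distance from $\frac5{16}x_1$ is then at least $11/(64\|f_1\|)$. □

## 4. Applications

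We specialize the results to three classes of problems.

### 4.1. Vector optimization problems

Let $g(\cdot,\mu)$ be $Y$-valued, $C$-convex, and Fréchet differentiable on an open convex set containing $K(U)$. For $\phi=D_xg$, the set $\Pi(\varepsilon,\lambda,\mu)$ consists of the points that satisfy the first-order condition for weak efficiency up to $\varepsilon$.

**Corollary 4.1** *If $X$ is reflexive and $K$ and $D_xg$ satisfy* (i)–(iii) *of Theorem 3.4, then* (3.7) *holds with last exponent $\alpha(1+\gamma)/2$.*

**Proof** For $\xi\in B_e^*$, the operator $\xi\circ\phi(\cdot,\mu)$ is the gradient of the convex function $\xi\circ g(\cdot,\mu)$. Apply Theorem 3.4. □

**Remark 4.2** By Theorem 3.3(iii), the exponent $(1+\gamma)/2$ in the constraint set cannot be increased uniformly over this class, even for $Y=\mathbb R$. Thus, for $\gamma<1$, approximate stationary points of convex problems can be less stable than approximate minimizers, for which Lipschitz estimates are known [4].

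### 4.2. Saddle point problems

For $0<\gamma<1$ we have $1/(2-\gamma)<(1+\gamma)/2$. The smaller exponent already occurs in two-person zero-sum games, whatever the compact convex strategy sets are.

**Corollary 4.3** *Let $A_i\subset\mathbb R^{m_i}$, $i=1,2$, be compact convex sets with more than one point. Then Theorem 3.5 applies to $K_0=A_1\times A_2$. One can take $F=(\nabla_1\Phi,-\nabla_2\Phi)$ for a strongly convex–strongly concave $C^1$ function $\Phi$, and translate only $A_2$.*

**Proof** Choose a unit vector $v_1$ that is nonconstant as a functional on $A_1$, with minimizer $z_1$ and maximizer $x_1$. Choose a unit vector $n_2$ with minimizer $z_2$ on $A_2$. Then
$$x=(x_1,z_2),\qquad z=(z_1,z_2),\qquad v=(v_1,0),\qquad n=(0,n_2)$$
form a $0$-configuration of positive height, and we may take $w=n$.

In Lemma 2.6, $\Gamma=(\partial_s\Psi,-\partial_u\Psi)$ for the convex–concave function
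$$\Psi(s,u)=\omega(s)\omega(u)+2\int_0^s\psi-2\int_0^u\psi.$$
Hence (3.9) has the required form, with
$$\Phi(x+p)=\frac\varepsilon E\langle v,p\rangle+\frac{\|p_1\|^2-\|p_2\|^2}2+\sum_j\tau_j^{1+\gamma_j}\,\Psi\Big(\frac{\langle v,p\rangle}{\tau_j},\frac{\langle n,p\rangle}{\tau_j}\Big).$$
The terms of the series vanish at $p=0$ and the series of gradients converges uniformly, so $\Phi$ is $C^1$. □

### 4.3. Variational inequalities on balls and polytopes

**Corollary 4.4** *Let $X$ be reflexive, $K\in\mathcal K$, and $0\le\gamma<1$. The following are equivalent.*

(a) *For every $\varepsilon>0$, $\Omega_\gamma(K;\varepsilon,\eta)=o(\eta^{1/(2-\gamma)})$ as $\eta\downarrow0$.*

(b) *For every $\varepsilon>0$, $\Omega_\gamma(K;\varepsilon,\eta)=O(\eta)$ as $\eta\downarrow0$.*

(c) *$\chi(K)=0$.*

*For $K=B_X$, these conditions hold exactly when $X$ is uacs. If $\dim X<\infty$, they hold exactly when distinct exposed faces of $K$ are disjoint.*

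**Proof** Combine Theorem 3.3 with Lemma 2.5. □

**Example 4.5** Suppose that $K(\lambda_0)$ is the unit ball of $L^p$, $1<p<\infty$, or a strictly convex or smooth convex body in $\mathbb R^m$. Then $\chi(K(\lambda_0))=0$. Under the other assumptions of Theorem 3.4, the exponent $\alpha$ of [3, Corollary 4.4] therefore holds for all bounded continuous monotone operators.

If instead $K(\lambda_0)$ is a polytope with more than one point in $\mathbb R^m$, $m\ge2$, then an edge and one of its vertices are distinct intersecting exposed faces. For $0<\alpha\le1$, Theorems 3.4 and 3.5 show that the best exponent for the same class of operators is exactly $\alpha/2$.
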